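\documentclass{article}

\usepackage[margin=1.15in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\RF}{\mathrm{RF}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}_{\mathrm{RF}}}
\DeclareMathOperator{\ran}{ran}

\title{Spline Kernels of Shallow Univariate ReLU Networks:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the theorem of Williams et al.\ that wide univariate ReLU networks in the kernel regime minimize a weighted curvature, and produce cubic splines under uniform initialization. We write each neuron as a function of its knot plus an affine function of the input, in such a way that the two terms are orthogonal. The norm of the represented function then follows from the Pythagorean theorem. The original statement needs three corrections, which we justify by examples: to the weight, to the boundary conditions, and to the range on which the solution is cubic. We prove the corrected statement for every initialization allowed in the original, with no symmetry, continuity or support assumption.
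\end{abstract}

\section{Introduction}

An overparameterized network can fit its training data in many ways, and a basic question is which fit is selected by training. In the \emph{kernel regime} the hidden weights hardly move \cite{jacot,chizat}. If they are frozen, gradient flow started from zero outer weights selects the interpolant whose outer weights have least Euclidean norm. For infinitely many neurons, this is interpolation with a random-feature kernel \cite{rahimi}.

Williams, Trager, Silva, Panozzo, Zorin and Bruna \cite[Theorem~5]{williams} described this interpolant for ReLU networks with scalar input. It minimizes a weighted curvature $\int |f''|^2/\nu$, where $\nu$ depends on the initialization, and it is a \emph{cubic spline} when the biases are uniform. Their proof builds a reproducing kernel Hilbert space (RKHS) for each value of the slope and combines these spaces using a theorem on integrals of kernels \cite{hotz}. It then solves a Lagrangian problem at each point, and checks that the pointwise solutions can be reassembled into admissible functions.

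We show that one orthogonal decomposition replaces all of these steps. It also shows what the exact statement must be. As printed in the June 2019 version, which is the one we refer to throughout, the theorem fails for some of the initializations it allows, including the uniform distribution on a square. We keep its whole class of initializations and correct its conclusions.

\subsection{Further related work}

The closest works are later versions of the same theorem. Jin and Mont\'ufar \cite{jin} obtained the correct weight $\nu$ for sub-Gaussian initializations with a continuous joint density. They remove the affine part of the network by adjusting the data or by adding a skip connection. Heiss, Teichmann and Wutte \cite{heiss} treat ridge regression, including asymmetric initializations, with a penalty that is minimized over pairs of one-sided functions. Sahs et al.\ \cite{sahs} give a discrete argument for equally spaced knots. For slopes $\pm1$, the exact norm with its boundary terms was computed by Bach \cite{bach23} for uniform biases, and by Liang and Mont\'ufar \cite{liang} for symmetric ones. The latter also point out that \cite{williams} imposes boundary conditions implicitly. Several of these papers analyze the training dynamics as well, which we do not attempt.

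Our argument builds on two familiar ideas. One is the representation of a function by a Green's function and a polynomial, which is classical for splines \cite{wahba}. The other is the identity $[t]_+=(|t|+t)/2$, which separates curvature from affine terms in the $L^1$ theory of Savarese et al.\ \cite{savarese}. The step we add is to adapt this identity to the initialization, knot by knot, so that its two terms are always orthogonal.

\subsection{Main contributions}

\begin{itemize}
\item We prove the corrected theorem (Theorem~\ref{thm:main}) from a change of variables, Fubini's theorem and orthogonal projection. The argument consists of Section~\ref{sec:prelim} and Appendix~\ref{app:main}. It uses no Lagrange multipliers, no RKHS theory and no result of \cite{williams}.
\item The same computation gives the norm in closed form, as a weighted curvature plus a quadratic form in two variables. We are not aware of an earlier formula of this kind for general initializations.
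\item We determine exactly when the norm is a pure curvature and when the solutions are cubic (Proposition~\ref{prop:sharp}), and we show that each correction is needed (Section~\ref{sec:examples}).
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

\subsection{Problem Setup}

Let the slope and bias $(a,b)$ of a neuron have a probability distribution $\mu_0$ with
\begin{equation}\label{eq:hyp}
\mu_0(\dd a,\dd b)=q(\dd a)\,\mu_a(b)\,\dd b,\qquad \EE(a^2+b^2)<\infty .
\end{equation}
The marginal $q$ is arbitrary and may have atoms, even at $0$. These are the hypotheses of \cite{williams}, except that we do not require the densities $\mu_a$ to be bounded.

Put $\varphi_x(a,b)=[ax-b]_+$. An infinitely wide network with outer weights $c\in L^2(\mu_0)$ computes $f_c(x)=\langle c,\varphi_x\rangle$. Given samples $(x_j,y_j)$ that some such network interpolates, we consider the problem
\begin{equation}\label{eq:problem}
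\min_{c\in L^2(\mu_0)}\ \|c\|^2\quad\text{subject to}\quad f_c(x_j)=y_j,\quad j=1,\dots,s .
\end{equation}
All feasible $c$ have the same orthogonal projection onto the span of the $\varphi_{x_j}$, and this projection is feasible. It is therefore the unique solution, and we write
\[
c^*=\sum_{j=1}^s\alpha_j\varphi_{x_j},\qquad
f^*=f_{c^*}=\sum_{j=1}^s\alpha_jK_\RF(x_j,\cdot),\qquad
K_\RF(x,x')=\langle\varphi_x,\varphi_{x'}\rangle .
\]
This is the function studied in \cite{williams}. For completeness, Appendix~\ref{app:finite} checks that it is the limit of the finite-width solutions. We set
\[
\cH=\{f_c: c\in L^2(\mu_0)\},\qquad \|f\|_\RF=\inf\{\|c\|: f_c=f\},
\]
which is the usual description of the RKHS of $K_\RF$ \cite[Section~2.3]{bach17}.

\subsection{Reparametrization by Knots}

A neuron with $a\neq0$ has its knot at $u=b/a$. Define
\begin{equation}\label{eq:nu}
\nu_\pm(u)=\int_{\pm a>0}|a|^3\mu_a(au)\,q(\dd a),\qquad \nu=\nu_++\nu_- .
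\end{equation}
For nonnegative Borel $F$, and hence for $F\in L^1(\nu_\pm)$, the substitution $b=au$ gives
\begin{equation}\label{eq:cv}
\int_{\pm a>0}a^2F(b/a)\,\dd\mu_0=\int F(u)\,\nu_\pm(u)\,\dd u .
\end{equation}
Taking $F=1+u^2$ shows that $\int(1+u^2)\,\nu\,\dd u<\infty$. Let $\Omega=\{0<\nu<\infty\}$, and let $p=\nu_-/\nu$ on $\Omega$ and $p=0$ elsewhere. Thus $p(u)$ is the weighted fraction of neurons with knot $u$ that open to the left. The average neuron with knot $u$, normalized to unit slope, is
\begin{equation}\label{eq:G}
G(x,u)=(1-p(u))\,[x-u]_++p(u)\,[u-x]_+=[x-u]_+-p(u)(x-u).
\end{equation}
Since $|G(x,u)|\le|x-u|$, we have $G(x,\cdot)\in L^2(\nu)$.

\subsection{Curvature and Affine Part}

Let $\cS$ be the space of $f\in C^1(\RR)$ such that $f'$ is locally absolutely continuous, $f''=0$ almost everywhere outside $\Omega$, and
\[
\cE(f):=\int_\Omega\frac{|f''(u)|^2}{\nu(u)}\,\dd u<\infty .
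\]
For $h\in L^2(\nu)$, the function $(1+|u|)h\nu$ is integrable by Cauchy--Schwarz. Fubini's theorem gives $\int[x-u]_+h\nu\,\dd u=\int_{-\infty}^x\int_{-\infty}^t h\nu\,\dd u\,\dd t$, and the last term of \eqref{eq:G} is affine in $x$. So $\int G(\cdot,u)h\nu\,\dd u$ has second derivative $h\nu$. It follows that $\cS$ consists exactly of the functions
\begin{equation}\label{eq:rep}
f(x)=\int G(x,u)\,h(u)\,\nu(u)\,\dd u+\ell\cdot\tilde x,\qquad h\in L^2(\nu),\quad \ell\in\RR^2,\quad \tilde x=(x,1).
\end{equation}
Here $f$ determines $h=f''/\nu$, and then also $\ell$. We call $\ell=\ell(f)$ the \emph{affine part} of $f$. Note that $\cE(f)=\|h\|_{L^2(\nu)}^2$.

\section{Kernel Solutions}

\subsection{Weighted Curvature and Cubic Splines}

The cost of the affine part is governed by the $2\times2$ matrix
\begin{equation}\label{eq:M}
M=\int_\Omega\frac{\nu_+(u)\,\nu_-(u)}{\nu(u)}
\begin{pmatrix}1&-u\\-u&u^2\end{pmatrix}\dd u
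+\EE\big([-b]_+^2\mathbf 1_{a=0}\big)\begin{pmatrix}0&0\\0&1\end{pmatrix}.
\end{equation}
We write $M^+$ for its pseudoinverse. The following theorem is proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:hyp}.
\begin{enumerate}
\item[(i)] We have $\cH=\{f\in\cS:\ell(f)\in\ran M\}$, and on this space
\begin{equation}\label{eq:norm}
\|f\|_\RF^2=\int_\Omega\frac{|f''(u)|^2}{\nu(u)}\,\dd u+\ell(f)^\top M^+\ell(f).
\end{equation}
\item[(ii)] Among the $f\in\cS$ that satisfy the boundary condition $\ell(f)=\ell(f^*)$, the function $f^*$ is the unique solution of
\begin{equation}\label{eq:var}
\min_f\ \int_\Omega\frac{|f''(u)|^2}{\nu(u)}\,\dd u\quad\text{subject to}\quad f(x_j)=y_j,\quad j=1,\dots,s.
\end{equation}
If an unpenalized affine function is added to $f_c$ in \eqref{eq:problem}, the optimal functions are the solutions of \eqref{eq:var} over all of $\cS$.
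\item[(iii)] For almost every $u$,
\begin{equation}\label{eq:second}
(f^*)''(u)=\nu_+(u)\sum_j\alpha_j[x_j-u]_++\nu_-(u)\sum_j\alpha_j[u-x_j]_+ .
\end{equation}
Hence $f^*$ is a $C^2$ cubic spline, with knots at the samples, on every open interval $D$ where $\nu_+$ and $\nu_-$ are almost everywhere constant. This holds if each $\mu_a$ is uniform on an interval $I_a$ and, for $q$-almost every $a\ne0$, the set $aD$ contains no endpoint of $I_a$.
\end{enumerate}
\end{theorem}

If $a>0$ almost surely, then $p=0$ and $M=0$. The norm is then exactly the weighted curvature, and the boundary condition is $\ell(f)=0$, which by \eqref{eq:rep} says that $f$ vanishes at $-\infty$. In general, $f^*$ and its affine part are found together by minimizing \eqref{eq:norm} over the interpolants in $\cH$.

Part (iii) covers the standard initialization: if $|a|\le A$ and $b$ is independent and uniform on $[-B,B]$, then $f^*$ is a cubic spline on $(-B/A,B/A)$. If $q$ has finite support and the intervals $I_a$ are arbitrary, then $f^*$ is a $C^1$ cubic spline on all of $\RR$, with additional knots at the endpoints of the intervals $I_a/a$.

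\subsection{Comparison with the Original Statement}

Theorem~\ref{thm:main} differs from \cite[Theorem~5]{williams} in three respects.

First, the weight there is $\nu_1(u)=\int|a|\,\mu_a(au)\,q(\dd a)$. (The statement prints $\mu_a(ab)$, but the proof uses $\mu_a(au)$.) This agrees with $\nu$ when $|a|=1$. The correct power is $|a|^3$, as in \cite{jin}: formula \eqref{eq:cv} takes $a^2$ from the squared slope and $|a|$ from the Jacobian. Second, the original states \eqref{eq:var} with no boundary condition, although its proof imposes some. Third, it asserts that the solution is a cubic spline for arbitrary intervals $I_a$, with no restriction on the range.

The next proposition, proved in Appendix~\ref{app:sharp}, shows that the pure curvature formula and the spline property hold in no cases beyond those given by Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:sharp}
Assume \eqref{eq:hyp}. The identity $\|f\|_\RF^2=\cE(f)$ holds on all of $\cH$ if and only if $M=0$. On a bounded open interval $D$, the solution $f^*$ is a cubic spline with knots at the samples for every feasible data set if and only if $\nu_+$ and $\nu_-$ are almost everywhere constant on $D$.
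\end{proposition}

\section{Examples}\label{sec:examples}

\paragraph{Uniform Initialization on a Square.}
Let $(a,b)$ be uniform on $[0,1]^2$, which satisfies every hypothesis of \cite[Theorem~5]{williams} with $I_a=[0,1]$. Take the single sample $(2,1)$, so that $\alpha_1=1/K_\RF(2,2)>0$. For $1<u<2$, equations \eqref{eq:nu} and \eqref{eq:second} give
\[
\nu(u)=\frac1{4u^4},\qquad \nu_1(u)=\frac1{2u^2},\qquad (f^*)''(u)=\alpha_1\frac{2-u}{4u^4}.
\]
Thus $f^*$ is not piecewise cubic. Moreover, $(f^*)''/\nu_1$ is not affine on $(1,2)$, so $\int (f^*)''\psi''/\nu_1\ne0$ for some smooth $\psi$ with compact support in $(1,2)$. Adding a small multiple of $\psi$ of the right sign lowers $\int|f''|^2/\nu_1$, and changes neither the value at the sample nor any boundary value. So the weight $\nu_1$ is incorrect, whichever boundary conditions are intended.

\paragraph{Symmetric Initialization.}
Let $a=\pm1$ with equal probability, and let $b$ be independent with an even density $\rho$ of finite variance. Then $\nu_\pm=\rho/2$, $G(x,u)=|x-u|/2$ for $u\in\Omega$, and $M=\frac14\operatorname{diag}(1,\EE b^2)$. Reading $\ell(f)$ from \eqref{eq:rep}, we obtain
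\[
\|f\|_\RF^2=\int_\Omega\frac{|f''|^2}{\rho}\,\dd u+\big(f'(+\infty)+f'(-\infty)\big)^2+\frac1{\EE b^2}\Big(2f(0)-\int|u|f''(u)\,\dd u\Big)^2 ,
\]
which is the functional of Liang and Mont\'ufar \cite{liang}. For the single sample $(0,1)$, the constant function $1$ is an interpolant in $\cH$ with zero curvature, whereas $(f^*)''=\alpha_1\rho(u)|u|/2$ is not zero. So the boundary condition in Theorem~\ref{thm:main}(ii) cannot be dropped, even if we only compare functions that the network can represent.

\section{Concluding Remarks}

We have derived the curvature penalty and the spline property from one decomposition of the outer weights into three orthogonal parts. The first determines $f''$, the second determines the affine part of $f$, and the third has no effect on $f$. Nothing is left to optimize once these parts are separated, which is why no symmetry or regularity of the initialization is needed. The argument depends on the Hilbert structure of the kernel regime, and does not address the adaptive regime also studied in \cite{williams}.

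\appendix
\bigskip
\noindent{\Large\bf Appendix}

\section{Orthogonal Splitting of the Neurons}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

For $h\in L^2(\nu)$, put $(Jh)(a,b)=|a|\,h(b/a)$, with the value $0$ when $a=0$. By \eqref{eq:cv}, $J$ is an isometry from $L^2(\nu)$ onto a closed subspace of $L^2(\mu_0)$.

If $a\ne0$ and $u=b/a$, then $\varphi_x=|a|\big([x-u]_+-\mathbf 1_{a<0}\,(x-u)\big)$. Comparing with \eqref{eq:G}, we get
\begin{equation}\label{eq:split}
\varphi_x=JG(x,\cdot)+r\cdot\tilde x,\qquad
r=\begin{cases}|a|\,\big(p(u)-\mathbf 1_{a<0}\big)\,(1,-u),&a\ne0,\\[2pt] (0,[-b]_+),&a=0.\end{cases}
\end{equation}
Both components of $r$ are in $L^2(\mu_0)$, since $|r|^2\le a^2+b^2$. They are orthogonal to the range of $J$, because \eqref{eq:cv} and $p\nu=\nu_-$ give
\[
\EE\big(r\,Jh\big)=\int (1,-u)\,h\,\big(p\nu_++(p-1)\nu_-\big)\,\dd u=0 .
\]
Also $\EE(rr^\top)=M$, by \eqref{eq:cv} and the identity $p^2\nu_++(1-p)^2\nu_-=\nu_+\nu_-/\nu$.

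Now write any $c\in L^2(\mu_0)$ as an orthogonal sum $c=Jh+v\cdot r+c_0$, where $h\in L^2(\nu)$, $v\in\RR^2$, and $c_0$ is orthogonal to the range of $J$ and to both components of $r$. By \eqref{eq:split},
\[
f_c(x)=\int G(x,u)\,h(u)\,\nu(u)\,\dd u+(Mv)\cdot\tilde x .
\]
This is \eqref{eq:rep}, so $f_c\in\cS$, $f_c''=h\nu$ and $\ell(f_c)=Mv$. Since $MM^+M=M$, the Pythagorean theorem reads
\begin{equation}\label{eq:pyth}
\|c\|^2=\|h\|_{L^2(\nu)}^2+v^\top Mv+\|c_0\|^2=\cE(f_c)+\ell(f_c)^\top M^+\ell(f_c)+\|c_0\|^2 .
\end{equation}

\emph{(i)} Every pair $(h,v)$ occurs, and $c_0$ does not affect $f_c$. This identifies $\cH$, and shows that the infimum defining $\|f\|_\RF$ is attained at $c_0=0$, with the value \eqref{eq:norm}.

\emph{(ii)} Let $f\in\cS$ be an interpolant with $\ell(f)=\ell(f^*)$ and $\cE(f)\le\cE(f^*)$. By (i), $f=f_c$ for some $c$ with $\|c\|=\|f\|_\RF\le\|f^*\|_\RF\le\|c^*\|$. Hence $c=c^*$ and $f=f^*$. If an affine function can be added at no cost, the network represents exactly the functions in $\cS$. By \eqref{eq:pyth}, the cheapest choice for $f$ is then $c=J(f''/\nu)$, at cost $\cE(f)$.

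\emph{(iii)} By \eqref{eq:split}, the vector $c^*=\sum_j\alpha_j\varphi_{x_j}$ has $h=\sum_j\alpha_jG(x_j,\cdot)$. Multiplying by $\nu$ gives \eqref{eq:second}. Where $\nu_\pm$ are constant, the right side of \eqref{eq:second} is continuous, and affine between samples. Finally, if $\mu_a$ is uniform on $I_a$ and $aD$ contains no endpoint of $I_a$, then $u\mapsto\mu_a(au)$ is constant on $D$. By \eqref{eq:nu}, so are $\nu_\pm$. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

Both conditions are sufficient by Theorem~\ref{thm:main}. If $M\ne0$, then $\cH$ contains a nonzero affine function, which has positive norm and zero curvature.

For the second claim, let $x$ lie to the right of $D$. The single sample $(x,K_\RF(x,x))$ has the solution $c^*=\varphi_x$, and \eqref{eq:second} gives $(f^*)''(u)=\nu_+(u)(x-u)$ on $D$. Suppose that this is almost everywhere affine in $u$ for two values of $x$. Subtracting shows that $\nu_+$ is almost everywhere affine. Its slope must then vanish, since otherwise $\nu_+(u)(x-u)$ would be quadratic. Samples to the left of $D$ give the same conclusion for $\nu_-$. \hfill$\square$

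\section{Finite Width}\label{app:finite}

Draw $(a_i,b_i)$ independently from $\mu_0$, and let $f^{(m)}=\sum_{i\le m}c_i[a_ix-b_i]_+$ be the interpolant with least $\sum_i c_i^2$. A normalization factor in front of the sum would not change this function. We check that, almost surely, $f^{(m)}$ exists for large $m$ and $f^{(m)}(x)\to f^*(x)$, for each fixed $x$.

Let $K_m(x,x')=\frac1m\sum_{i\le m}\varphi_x(a_i,b_i)\varphi_{x'}(a_i,b_i)$, and let $\Gamma_m$ and $\Gamma$ be the matrices of $K_m$ and $K_\RF$ on the samples. Feasibility of \eqref{eq:problem} means that $y\in R:=\ran\Gamma$. If $\Gamma\beta=0$, then $\sum_j\beta_j\varphi_{x_j}=0$ $\mu_0$-almost everywhere, so $\Gamma_m\beta=0$ almost surely. Applying this to a basis of $\ker\Gamma$ shows that the symmetric matrices $\Gamma_m$ map $R$ into itself. By the strong law of large numbers they converge to $\Gamma$, which is invertible on $R$. Hence for large $m$ the equation $\Gamma_m\alpha^{(m)}=y$ has a solution in $R$, and these solutions converge to a solution $\alpha$ of $\Gamma\alpha=y$. The projection argument following \eqref{eq:problem} and the strong law then give
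\[
f^{(m)}(x)=\sum_j\alpha^{(m)}_jK_m(x_j,x)\longrightarrow\sum_j\alpha_jK_\RF(x_j,x)=f^*(x).
\]

\end{document}
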